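# Exact Conditions for Posterior Robustness in Count Models with Rescaled Beta Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poisson regression with rescaled beta errors is known to discard extremely large counts when there are enough positive non-outliers, the design is in general position, and the point mass in the error distribution is smoothed out. This study gives necessary and sufficient conditions instead, for both the smoothed model and the original one. We first characterize posterior robustness under an arbitrary prior. We then obtain explicit conditions, valid for every design, for the class of all proper priors and for individual flat, Student-t and Laplace priors. The smoothed model rejects any number of outliers inside the convex hull of the non-outlying covariates. In the original model, three outliers outside that hull can destroy the posterior however many non-outliers there are. We illustrate the conditions with regression, trend filtering and spatial models.

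## 1 Introduction

A few very large counts can dominate a Poisson regression. A Bayesian remedy is to multiply the Poisson rate by a heavy-tailed error. One then hopes for posterior robustness: as the outliers diverge, the posterior should approach the posterior computed without them.

For continuous responses, this property goes back to Dawid (1973) and O'Hagan (1979). Sufficient conditions based on log-regularly varying errors are available for location-scale models (Desgagné, 2015), linear regression (Gagnon et al., 2020; Hamura et al., 2022; Gagnon, 2025) and gamma regression (Gagnon and Wang, 2024). These results restrict the number of outliers. Hamura et al. (2024) avoid the restriction in a linear model whose heavy-tailed component does not involve the parameters.

For counts, the principal result is Theorem 3 of Hamura, Irie and Sugasawa (2025), hereafter HIS. Their error is a mixture of a point mass at one and a rescaled beta (RSB) distribution. They prove robustness for every proper prior on the $p$ regression coefficients, with normal random effects and covariates in general position, provided that

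$$|\mathcal K_+|+1\ge|\mathcal L|+p. \tag{1}$$

Here $\mathcal L$ indexes the outliers and $\mathcal K_+$ the positive non-outliers. For the proof, they replace the point mass by a gamma distribution, so the theorem does not cover the model that they fit. Pia and Vanhatalo (2026) extend the result to log-t errors under the same condition and study outlying covariates. We know of no necessary and sufficient condition on the design and prior for these models.

In this study, we obtain three such conditions, each with and without the point mass. Theorem 1 treats an arbitrary prior and hierarchical structure. Theorem 2 identifies exactly the designs for which the conclusion of HIS holds, without assuming general position. Theorem 3 treats individual priors, including improper ones, and non-normal random effects. For the smoothed model, (1) can be greatly relaxed. For the original model it is not sufficient, and the correct condition involves the parameter that governs zero inflation.

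Several ingredients have precedents. Proposition 1 sharpens estimates in Lemmas S1 and S4 of HIS. Splitting the parameter space at half the size of an outlier is standard in the literature above. Inequalities over all directions of the coefficient vector also describe breakdown in fixed-design linear regression (Mizera and Müller, 1999). Our proofs use power counting on sectors (Weinberg, 1960; Hepp, 1966) and the greedy choice of a basis (Edmonds, 1971).

Section 2 describes the likelihood, Section 3 states the robustness theorems, and Section 4 applies them. Section 5 concludes. The Supplementary Material contains the proofs.

**Notation:** We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The relation $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Positive constants $c,C$ may depend on the model, design, prior and non-outliers, but never on the outlying counts.

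## 2 Poisson mixtures with rescaled beta errors

For $a,b>0$, the RSB density is

$$\pi_{\rm RSB}(\eta)=\frac1{B(a,b)}\,\frac{\{\log(1+\eta)\}^{a-1}}{(1+\eta)\{1+\log(1+\eta)\}^{a+b}},\qquad\eta>0.$$

Let $\eta\sim(1-s)F_0+s\,{\rm RSB}(a,b)$ with $0<s<1$, and put $r=1+b$. We treat two models, distinguished by a constant $\chi$:

- The *gamma model* has $F_0={\rm Ga}(\alpha,\alpha)$ with $\alpha\ge a$, and $\chi=0$. This is the model of Theorem 3 of HIS.
- The *point-mass model* has $F_0=\delta_1$ and $\chi=1/2$. This is the model that HIS propose, with default $a=b=1/2$.

The probability of a count $y$ at log rate $z$ is $f(y;z)=E[{\rm Po}(y\mid\eta e^z)]$. For $y\ge2$ and $t>0$, define

$$R_y(z)=\frac{B(a,b)}s\,y(\log y)^rf(y;z),\qquad \phi_t(z)=t^re^{\chi t}\,1\{|z-t|\le e^{-\chi t}\}.$$

**Proposition 1.** *The following hold in both models.*

*(a) For fixed $y\ge0$, $f(y;z)\asymp e^{-az_+}(1+z_-)^{-r1\{y\ge1\}}$ on $\mathbb R$.*

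*(b) For fixed $z$, $R_y(z)\to1$ as $y\to\infty$.*

*(c) For all large $t$ and all $z$, $R_{\lceil e^t\rceil}(z)\ge c\,\phi_t(z)$.*

*(d) For all large $y$, there is a probability measure $\mu_y$ on $[\frac12\log y,\infty)$ such that*

$$R_y(z)\le\begin{cases}C,&z\le\frac12\log y,\\ C\int\phi_t(z)\,\mu_y(dt),&z>\frac12\log y.\end{cases}$$

By (a), every non-outlier, including a zero, imposes an exponential penalty on large log rates. Only positive counts penalize small log rates, and they do so polynomially. An outlier creates a peak near $z=\log y$. The point mass makes this peak higher and narrower by a factor of order $\sqrt y$, which matters when the peaks of several outliers coincide.

## 3 Posterior robustness of count models

### 3.1 Settings and models

Let $\theta$ be a parameter in any measurable space, with a nonzero $\sigma$-finite prior $\Pi$. Given $\theta$, the counts $y_1,\dots,y_n$ are independent with probabilities $f(y_i;z_i)$, where the $z_i=z_i(\theta)$ are real measurable functions.

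Partition the indices into nonempty sets $\mathcal K$ and $\mathcal L$. The counts in $\mathcal K$ are fixed, and $\mathcal K_+=\{i\in\mathcal K:y_i\ge1\}$. Let $P_y$ be the full posterior. Let $P_{\mathcal K}$ be the posterior given the non-outliers, with expectation $E_{\mathcal K}$. If $P_{\mathcal K}$ is proper, then so is $P_y$, and

$$\frac{dP_y}{dP_{\mathcal K}}=\frac{W_y}{Z_y},\qquad W_y=\prod_{i\in\mathcal L}R_{y_i}(z_i),\qquad Z_y=E_{\mathcal K}W_y. \tag{2}$$

We call the posterior *robust* if $P_{\mathcal K}$ is proper and $W_y/Z_y\to1$ pointwise as $\min_{i\in\mathcal L}y_i\to\infty$. As in HIS, convergence is required whatever the relative speeds of the outliers. The posterior *collapses* if $W_y/Z_y\to0$ pointwise along some sequence of diverging outliers.

### 3.2 Robustness under an arbitrary prior

For nonempty $S\subset\mathcal L$ and $t\in(0,\infty)^S$, set

$$M_S(t)=E_{\mathcal K}\prod_{i\in S}\phi_{t_i}(z_i)=\Big(\prod_{i\in S}t_i^re^{\chi t_i}\Big)P_{\mathcal K}\big(|z_i-t_i|\le e^{-\chi t_i}\text{ for all }i\in S\big).$$

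**Theorem 1.** *Suppose that $P_{\mathcal K}$ is proper. The following are equivalent.*

*(i) The posterior is robust.*

*(ii) $P_y\to P_{\mathcal K}$ in total variation as $\min_{i\in\mathcal L}y_i\to\infty$.*

*(iii) For every nonempty $S\subset\mathcal L$, $M_S(t)\to0$ as $\min_{i\in S}t_i\to\infty$.*

*If $\limsup M_S(t)=\infty$ for some $S$, the posterior collapses.*

The theorem gives a *comparison principle*. Suppose that $\Pi'\le C\Pi$ and that $P_{\mathcal K}$ is proper under $\Pi$. Then $M_S$ under $\Pi'$ is at most a constant times $M_S$ under $\Pi$. Robustness therefore passes from $\Pi$ to $\Pi'$, and unboundedness of $M_S$ passes from $\Pi'$ to $\Pi$.

By Proposition 1(a), condition (iii) does not depend on $s$. It also settles the case in which $s$ is estimated, where the outliers leave a trace only through their number.

**Proposition 2.** *Let $s\sim{\rm Be}(a_s,b_s)$ independently of $\theta$, and suppose that $P_{\mathcal K}$ is proper for fixed $s$. Then (iii) holds if and only if the posterior of $(\theta,s)$ converges in total variation to the posterior given the non-outliers under the prior $\Pi\times{\rm Be}(a_s+|\mathcal L|,b_s)$.*

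### 3.3 Robustness under all proper priors

We now take

$$z_i=o_i+x_i^\top\beta+g_i^\top\xi, \tag{3}$$

where $o_i$ is an offset, $\beta\in\mathbb R^p$, and $\xi$ is a standard normal vector independent of $\beta$. Any normal random effects can be written in this form, and $g_i=0$ is allowed.

For a direction $v\in\mathbb R^p$, define

$$\mathcal L(v)=\{i\in\mathcal L:x_i^\top v>0\},\qquad\mathcal K(v)=\{i\in\mathcal K_+:x_i^\top v<0\},\qquad A(v)=a\sum_{i\in\mathcal K}(x_i^\top v)_+.$$

For $S\subset\mathcal L$ and a family of vectors $w=(w_i)$, define

$$G^w_S(v)=\chi\min_I\sum_{i\in S\setminus I}(x_i^\top v)_+.$$

The minimum is over subsets $I\subset S$, possibly empty, for which $(w_i)_{i\in I}$ is linearly independent. As $\beta$ moves along $v$, the non-outliers reduce the likelihood at exponential rate $A(v)$. Coinciding peaks increase it at rate $G^g_{\mathcal L}(v)$ after $\xi$ is integrated out.

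**Theorem 2.** *In model (3), the posterior is robust for every proper prior on $\beta$ if and only if every $v\in\mathbb R^p$ satisfies*

$$A(v)>G^g_{\mathcal L}(v),\qquad\text{or}\qquad A(v)=G^g_{\mathcal L}(v)\ \text{ and }\ |\mathcal K(v)|\ge|\mathcal L(v)|. \tag{4}$$

*Otherwise, the posterior collapses for some proper prior density.*

Let $\mathcal L^\circ$ be the set of outliers whose $x_i$ lies outside the convex cone generated by $\{x_j:j\in\mathcal K\}$. With an intercept, these are the outliers outside the convex hull of the non-outlying covariates. By *general position* we mean that any $p$ of the vectors $x_i$, $i\in\mathcal K_+$, are linearly independent.

**Corollary 1.** *Consider the gamma model, or the point-mass model with $(g_i)_{i\in\mathcal L}$ linearly independent. The posterior is robust for every proper prior if and only if*

$$|\mathcal K(v)|\ge|\mathcal L(v)|\quad\text{whenever }x_i^\top v\le0\text{ for all }i\in\mathcal K.$$

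*This holds for any number of outliers if $\mathcal L^\circ=\emptyset$. It also holds in general position if $|\mathcal K_+|+1\ge|\mathcal L^\circ|+p$.*

The last statement contains Theorem 3 of HIS. Zero counts play no part in (1), but they help here by enlarging the convex hull.

### 3.4 Robustness under flat and shrinkage priors

We next collect all coefficients, fixed or random, in $\beta\in\mathbb R^p$, so that $z_i=o_i+x_i^\top\beta$. Suppose that the prior density satisfies

$$\pi(\beta)\asymp\prod_l e^{-\lambda_l\|D_l\beta\|_1}(1+\|D_l\beta\|_1)^{-\nu_l} \tag{5}$$

for finitely many matrices $D_l$ and constants $\lambda_l,\nu_l\ge0$. This covers the flat prior, independent or multivariate Student-t priors, and Laplace priors, placed on coefficients or on their differences. Set

$$A^*(v)=A(v)+\sum_l\lambda_l\|D_lv\|_1,\qquad N(v)=r|\mathcal K(v)|+\sum_{l:D_lv\ne0}\nu_l.$$

The *sign pattern* of $v$ is the list of signs, in $\{-,0,+\}$, of the $x_i^\top v$ for $i\in\mathcal K$ and of all entries of the $D_lv$. Let $d_S(v)$ be the dimension of the convex set

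$$\{u:\ u\text{ has the sign pattern of }v,\ A^*(u)=A^*(v),\ x_i^\top u=x_i^\top v\text{ for }i\in S\}. \tag{6}$$

**Theorem 3.** *Under (5), the posterior is robust if and only if every $v\ne0$ and every $S\subset\mathcal L(v)$, including $S=\emptyset$, satisfy*

$$A^*(v)>G^x_S(v),\qquad\text{or}\qquad A^*(v)=G^x_S(v)\ \text{ and }\ N(v)>r|S|+d_S(v). \tag{7}$$

*The conditions with $S=\emptyset$ are equivalent to the propriety of $P_{\mathcal K}$. If $P_{\mathcal K}$ is proper and $A^*(v)<G^x_S(v)$ for some such pair, then $\limsup M_S=\infty$ and the posterior collapses.*

**Corollary 2.** *Consider the gamma model with predictor (3), and let $\beta$ have a bounded, possibly improper, prior density. In general position, the posterior is robust if $|\mathcal K_+|\ge|\mathcal L^\circ|+p$.*

For comparison, Remark S1 of HIS requires $|\mathcal K_+|>|\mathcal L|+p-1+p/(1+b)$ for such priors.

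## 4 Illustrations

### 4.1 Count regression

Suppose first that there is only an intercept. By Corollary 1, the gamma model rejects any number of outliers under every proper prior. For the point-mass model, taking $v=\pm1$ in (4) shows that robustness under every proper prior is equivalent to

$$|\mathcal L|<2a|\mathcal K|.$$

Under the flat prior, with $\mathcal K_+\ne\emptyset$, Theorem 3 gives the exact condition $|\mathcal L|-1<2a|\mathcal K|$. Lowering $a$ to accommodate excess zeros therefore weakens the protection against large counts.

Next, let $x_i=(1,w_i)^\top$, with at least five positive non-outliers, all at distinct covariate values. Suppose that there are three outliers, whose covariates exceed some $w_0>\max_{i\in\mathcal K}w_i$. Condition (1) holds, and the gamma model is robust under every proper prior and under the flat prior. In the point-mass model, however, $v=(-w_0,1)^\top$ gives

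$$A(v)=0<\tfrac12\min_{i\in\mathcal L}(w_i-w_0)\le G^x_{\mathcal L}(v).$$

The posterior thus collapses under flat or Student-t priors, however large $|\mathcal K|$ is. The horseshoe density is bounded below by a multiple of $(1+|t|)^{-2}$ (Carvalho et al., 2010, Theorem 1). By the comparison principle, collapse also occurs under horseshoe priors.

The responsible outliers lie almost exactly on a log-linear curve. Two equal counts with the same offset and the same covariate beyond $w_0$, as in a duplicated record, produce the same effect.

### 4.2 Locally adaptive smoothing

The trend filter of HIS has $z_i=\beta_i$, horseshoe priors on second differences, a half-Cauchy global scale, and a flat prior on linear trends. If $|\mathcal K_+|\ge2$, then $P_{\mathcal K}$ is proper. Indeed, given the second differences, any two coordinates have a flat prior, and $\int f(y;z)\,dz=1/y$ for $y\ge1$.

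Restricting the global scale to $[1,2]$ shows that this prior dominates a multiple of (5), with one factor $\lambda_l=0$, $\nu_l=2$ for each second difference. Suppose that $S=\{i_0+1,\dots,i_0+m\}$ is a run of outliers. Put $v_{i_0+j}=m+1-j$ for $1\le j\le m$, and $v_i=0$ elsewhere. At most three second differences of $v$ are nonzero, so

$$A^*(v)=G^x_S(v)=0,\qquad N(v)\le6.$$

Condition (7) fails when $(1+b)m\ge6$. With the default $b=1/2$, four consecutive outliers therefore prevent robustness in both models, whatever the length of the series.

### 4.3 Hierarchical regression with spatial effects

A predictive Gaussian process with fixed precision and bandwidth has the form (3). By Corollary 1, the point-mass and gamma models obey the same condition when the spatial loadings of the outliers are linearly independent. This requires at least as many knots as outliers.

Independence can always be ensured by adding an independent normal effect, with any fixed positive variance, to each log rate. This small modification gives the point-mass model the full guarantee of Corollary 1.

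## 5 Concluding remarks

We have characterized posterior robustness for Poisson models with RSB mixture errors. It depends on the positions of the outliers as well as their number, and smoothing the point mass can change the answer. The conditions concern a fixed sample and all sequences of diverging counts. When a condition fails, the posterior may still behave well for moderate outliers or along other sequences.

# Supplementary Material

## S1 Proof of Proposition 1

Let $h$ be the density of the absolutely continuous part of the law of $\log\eta$. It equals $se^t\pi_{\rm RSB}(e^t)$, plus $(1-s)\alpha^\alpha e^{\alpha t-\alpha e^t}/\Gamma(\alpha)$ in the gamma model. It is positive and continuous. Since $\alpha\ge a$,

$$h(t)\asymp h_0(t):=e^{-at_-}(1+t_+)^{-r},\qquad\lim_{t\to\infty}t^rh(t)=\frac s{B(a,b)}.$$

The inequalities $(t+u)_-\ge t_--u_+$ and $1+t_+\le\{1+(t+u)_+\}(1+u_-)$ give

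$$h_0(t+u)\le h_0(t)\,e^{au_+}(1+u_-)^r. \tag{S1}$$

In particular, $h_0(t+u)\asymp h_0(t)$ for bounded $u$.

For $y\ge1$, let $U_y$ be the logarithm of a ${\rm Ga}(y,1)$ variable. Its density is $q_y(u)=e^{yu-e^u}/\Gamma(y)=y\,{\rm Po}(y\mid e^u)$. Hence

$$yf(y;z)=E\,h(U_y-z)+2\chi(1-s)q_y(z). \tag{S2}$$

**Part (a).** Fix $y\ge1$. We have $Eh(U_y-z)\asymp h_0(-z)$: use (S1) for the upper bound and the event $|U_y|\le1$ for the lower bound. Also $q_y(z)\lesssim h_0(-z)$. This proves (a) for $y\ge1$. For $y=0$, use $f(0;z)=\int_z^\infty f(1;u)\,du$ and $r>1$.

**Part (b).** Put $\ell=\log y$. By Stirling's formula, uniformly in $u$,

$$q_y(\ell+u)\asymp\sqrt y\,\exp\{-y(e^u-1-u)\}.$$

The function $e^u-1-u$ is convex and lies between $u^2/3$ and $u^2$ on $[-1,1]$. It is therefore at least $|u|/(3\sqrt y)$ when $|u|\ge y^{-1/2}$. For large $y$, we obtain

$$q_y(\ell+u)\lesssim\sqrt y\,e^{-\sqrt y|u|/3}\quad(u\in\mathbb R),\qquad q_y(\ell+u)\gtrsim\sqrt y\quad(|u|\le3/\sqrt y). \tag{S3}$$

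Thus $U_y-\ell\to0$ in probability, and $Ee^{2(a+r)|U_y-\ell|}$ is bounded for large $y$. For fixed $z$, the variable $\ell^rh(U_y-z)$ tends to $s/B(a,b)$ in probability. It is bounded in $L^2$ by (S1), so its mean has the same limit. Moreover, (S3) gives

$$\sup_{z\le\ell/2}\ell^rq_y(z)\to0. \tag{S4}$$

Now (b) follows from (S2). The same moment bound and (S1) also give, uniformly in $z$ and large $y$,

$$R_y(z)\asymp\ell^r\{h_0(\ell-z)+\chi q_y(z)\}. \tag{S5}$$

**Part (c).** Let $y=\lceil e^t\rceil$ and $|z-t|\le e^{-\chi t}$. Since $0\le\ell-t\le e^{-t}$, we have $|z-\ell|\le2e^{-\chi t}\le3y^{-\chi}$. If $\chi=0$, use the first term of (S5). If $\chi=1/2$, use the second term and (S3).

**Part (d).** For $z\le\ell/2$, apply (S4) and (S5). For the other case, define

$$k_y(z)=(1+|z-\ell|)^{-r}+y^\chi e^{-y^\chi|z-\ell|/3}.$$

Then $R_y\lesssim\ell^rk_y$ and $\int k_y=2/b+6$.

Given $z>\ell/2$, let $\Delta$ be the interval of length $e^{-\chi z}/2$ that extends from $z$ to the right if $z\le\ell$, and to the left otherwise. For large $y$, it lies in $[\ell/2,\infty)$. Every $t\in\Delta$ satisfies $|t-z|\le e^{-\chi t}$, so $\phi_t(z)\gtrsim\ell^re^{\chi z}$.

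We also have $k_y(t)\gtrsim k_y(z)$ on $\Delta$. If $|z-\ell|\ge1$, this follows from $|t-\ell|\le|z-\ell|$. Otherwise it follows from $|t-z|\le y^{-\chi}$. Integration over $\Delta$ yields

$$\int_{\ell/2}^\infty\phi_t(z)k_y(t)\,dt\gtrsim\ell^rk_y(z)\gtrsim R_y(z).$$

Take $\mu_y$ with density proportional to $k_y$ on $[\ell/2,\infty)$. ∎

## S2 Proofs of Theorem 1 and Proposition 2

**Proof of Theorem 1.** By Proposition 1(b), $W_y\to1$ pointwise. Thus (i) is equivalent to $Z_y\to1$. By Scheffé's lemma, this implies $E_{\mathcal K}|W_y-1|\to0$, and hence (ii). Conversely, (ii) gives $W_y/Z_y\to1$ in probability, so $Z_y\to1$.

Assume (iii). Split $Z_y$ according to the value $S$ of the set $\{i\in\mathcal L:z_i>\frac12\log y_i\}$. The term for $S=\emptyset$ tends to one by Proposition 1(b), (d) and bounded convergence. By (d) and Tonelli's theorem, each other term is at most

$$C\int M_S(t)\prod_{i\in S}\mu_{y_i}(dt_i)\le C\sup\{M_S(t):t_i\ge\tfrac12\log y_i,\ i\in S\}\to0.$$

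This proves (i).

For the converse, fix $S$ and a vector $t$ with large entries. Let $\mathcal E_t$ be the event in the definition of $M_S(t)$. Set $y_i=\lceil e^{t_i}\rceil$ for $i\in S$, and send the remaining outliers, if any, to infinity. Proposition 1(b), (c) and Fatou's lemma give

$$\liminf E_{\mathcal K}[W_y1_{\mathcal E_t}]\ge cM_S(t), \tag{S6}$$

with $c$ independent of $t$.

Under (i), for any $\varepsilon>0$ we have $E_{\mathcal K}|W_y-1|\le\varepsilon$ once all outliers are large. So $cM_S(t)\le P_{\mathcal K}(\mathcal E_t)+\varepsilon$ when $\min t_i$ is large. Since $P_{\mathcal K}(\mathcal E_t)\to0$, (iii) follows.

Finally, if $\limsup M_S=\infty$, then (S6) gives a sequence of diverging outliers with $Z_y\to\infty$. The posterior collapses by (2). ∎

**Proof of Proposition 2.** Write $f_s$ to show the dependence on $s$, and set

$$w_y(\theta,s)=\prod_{i\in\mathcal K}f_s(y_i;z_i)\prod_{i\in\mathcal L}B(a,b)\,y_i(\log y_i)^rf_s(y_i;z_i).$$

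This converges pointwise to $s^{|\mathcal L|}\prod_{i\in\mathcal K}f_s(y_i;z_i)$. As in the preceding proof, the stated convergence is equivalent to $L^1$ convergence of $w_y$ under the joint prior. Likewise, (iii) is equivalent to $L^1(\Pi)$ convergence of $w_y(\cdot,1/2)$.

The bounds $2\min(s,1-s)f_{1/2}\le f_s\le2f_{1/2}$ give

$$w_y(\theta,s)\le2^nw_y(\theta,\tfrac12),\qquad w_y(\theta,\tfrac12)\lesssim\int_0^1w_y(\theta,s)\,{\rm Be}(s\mid a_s,b_s)\,ds.$$

Each convergence therefore implies the other, by dominated convergence with an $L^1$-convergent dominating sequence. ∎

## S3 Lemmas

We call a function on a cone *piecewise linear* if it is linear on each of finitely many closed polyhedral cones that cover its domain.

**Lemma S1.** *Let $Q\subset\mathbb R^p$ be a closed polyhedral cone with nonempty interior. Let $\Phi,\psi_1,\psi_2,\dots$ be finitely many nonnegative piecewise linear functions on $Q$, and let $\gamma_l\in\mathbb R$. Put*

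$$F(\beta)=e^{-\Phi(\beta)}\prod_l\{1+\psi_l(\beta)\}^{\gamma_l},\qquad\kappa(v)=\sum_{l:\psi_l(v)>0}\gamma_l.$$

*Then $Q$ is a finite union of sectors*

$$\Big\{\beta=\sum_{j=1}^p\tau_jv_j:\ \tau_j\ge0,\ \tau_1\ge\dots\ge\tau_k\Big\},\qquad0\le k\le p,$$

*with the following properties. The vectors $v_j\in Q$ form a basis. The functions $\Phi$ and $\psi_l$ are linear on the cone they generate, and $\Phi(v_j)=0$ exactly when $j\le k$. On the sector,*

$$F(\beta)\lesssim\exp\Big(-c\sum_{j>k}\tau_j\Big)\prod_{j\le k}\rho_j^{\kappa(u_j)},$$

*where $u_j=v_1+\dots+v_j$, $\rho_j=(1+\tau_j)/(1+\tau_{j+1})$ for $j<k$, and $\rho_k=1+\tau_k$. All $\rho_j$ are at least one.*

*Proof.* Cover $Q$ by finitely many full-dimensional polyhedral subcones on which all the functions are linear. By Carathéodory's theorem, each is a finite union of cones generated by bases. In each of these, list first the generators at which $\Phi$ vanishes, and split according to the order of their coefficients. This gives the sectors.

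Fix a sector and let $\sigma=\sum_{j>k}\tau_j$. If $j$ is the first index at most $k$ with $\psi_l(v_j)>0$, put $T_l=1+\tau_j$. If there is none, put $T_l=1$. Linearity and nonnegativity give

$$T_l\lesssim1+\psi_l(\beta)\lesssim T_l(1+\sigma),\qquad T_l=\prod_{j\le k:\,\psi_l(u_j)>0}\rho_j.$$

Since $\Phi(\beta)\ge2c\sigma$ for some $c>0$, the exponential absorbs all powers of $1+\sigma$. ∎

**Lemma S2.** *Let $w_i$, $i\in S$, be finitely many vectors in a Euclidean space. Fix $c_i\ge0$ and $\varepsilon>0$. Uniformly in $\tau\ge0$,*

$${\rm vol}\{u:|u|\le1,\ |w_i^\top u|\le\varepsilon e^{-\tau c_i}\ (i\in S)\}\gtrsim\exp\Big(-\tau\max_I\sum_{i\in I}c_i\Big),$$

*where $I$ ranges over subsets of $S$ with $(w_i)_{i\in I}$ linearly independent. A zero-dimensional space has volume one.*

*Proof.* Go through $S$ in decreasing order of $c_i$. Keep $i$ when $w_i$ is outside the span of the vectors already kept, and call the resulting set $I$. Each $w_i$ is then a combination of those $w_j$, $j\in I$, with $c_j\ge c_i$.

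Complete $(w_j)_{j\in I}$ to a basis, and use inner products with this basis as coordinates. Consider the box with half-widths $\delta e^{-\tau c_j}$ for $j\in I$ and $\delta$ in the other coordinates. For a small $\delta>0$ independent of $\tau$, it lies in the given set. Its volume is a constant times $\exp(-\tau\sum_{j\in I}c_j)$. ∎

## S4 Proofs of Theorem 2 and Corollary 1

Write $G=G^g_{\mathcal L}$. For nonempty $S\subset\mathcal L$, the function $M_S(t)$ is a positive constant times the prior mean of

$$H_t(\beta)=E_\xi\Big[\prod_{i\in\mathcal K}f(y_i;z_i)\prod_{i\in S}\phi_{t_i}(z_i)\Big].$$

**Sufficiency.** Assume (4), and define

$$F(\beta)=e^{G(\beta)-A(\beta)}\prod_{i\in\mathcal L}\{1+(x_i^\top\beta)_+\}^r\prod_{i\in\mathcal K_+}\{1+(x_i^\top\beta)_-\}^{-r}.$$

Apply Lemma S1 with $Q=\mathbb R^p$ and $\Phi=A-G\ge0$. Here $\kappa(v)=r\{|\mathcal L(v)|-|\mathcal K(v)|\}$. For $j\le k$ we have $\Phi(u_j)=0$, so (4) gives $\kappa(u_j)\le0$. Thus $F$ is bounded.

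Whenever $\phi_{t_i}(z_i)\ne0$,

$$t_i\le z_i+1\le(x_i^\top\beta)_++C(1+|\xi|). \tag{S7}$$

Fix $\beta$, and let $I\subset\mathcal L$ attain the minimum in $G(\beta)$. Use Proposition 1(a) for the non-outliers. Use (S7) for every factor $t_i^r$, and for the factors $e^{\chi t_i}$ with $i\in S\setminus I$. This gives

$$H_t(\beta)\lesssim F(\beta)\,E_\xi\Big[e^{C|\xi|}\prod_{i\in S\cap I}e^{\chi t_i}1\{|z_i-t_i|\le e^{-\chi t_i}\}\Big].$$

The standard normal density times $e^{C|\xi|}$ is at most a constant times the centered normal density with twice the covariance. Under the latter, $(g_i^\top\xi)_{i\in S\cap I}$ has a bounded density, by linear independence. The expectation is therefore bounded uniformly in $\beta$ and $t$, and so is $H_t(\beta)$.

For fixed $\beta$, (S7) also gives

$$H_t(\beta)\le C_\beta E_\xi\big[e^{C|\xi|}1\{z_i\ge t_i-1,\ i\in S\}\big]\to0\qquad(\min t_i\to\infty).$$

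Bounded convergence gives $M_S(t)\to0$ for any proper prior. Theorem 1 now proves robustness.

**Necessity.** Let $v$ violate (4). Then $S=\mathcal L(v)$ is nonempty, and $G(v)=G^g_S(v)$. For large $\tau$, put $t_i(\tau)=o_i+\tau x_i^\top v$ for $i\in S$. Choose a ball $\mathcal B_\tau$ centered at $\tau v$, of radius at most one, on which $|x_i^\top(\beta-\tau v)|\le e^{-\chi t_i}/2$ for all $i\in S$.

For $\beta\in\mathcal B_\tau$, restrict the expectation defining $H_t$ to

$$\{|\xi|\le1,\ |g_i^\top\xi|\le e^{-\chi t_i}/2\ (i\in S)\}.$$

All the indicators equal one there. By Proposition 1(a), the non-outliers contribute at least $ce^{-\tau A(v)}\tau^{-r|\mathcal K(v)|}$. Lemma S2 with $w_i=g_i$ and $c_i=\chi x_i^\top v$ therefore yields

$$\inf_{\beta\in\mathcal B_\tau}H_{t(\tau)}(\beta)\gtrsim e^{\tau\{G(v)-A(v)\}}\tau^{r\{|\mathcal L(v)|-|\mathcal K(v)|\}}\to\infty.$$

Choose $\tau_m\to\infty$ so that this infimum is at least $4^m$. Take as prior the mixture of the uniform densities on $\mathcal B_{\tau_m}$, $m\ge1$, with weights $2^{-m}$. Then $M_S(t(\tau_m))\gtrsim2^m$, and the posterior collapses by Theorem 1. ∎

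**Proof of Corollary 1.** In both cases $G\equiv0$. Also, $A(v)=0$ exactly when $x_i^\top v\le0$ for all $i\in\mathcal K$. This gives the equivalence. Every such $v$ satisfies $\mathcal L(v)\subset\mathcal L^\circ$. In general position, such a $v\ne0$ is orthogonal to at most $p-1$ of the $x_i$, $i\in\mathcal K_+$. Hence $|\mathcal K(v)|\ge|\mathcal K_+|-p+1$. Both sufficient conditions follow. ∎

## S5 Proofs of Theorem 3 and Corollary 2

Write $G_S=G^x_S$. By Proposition 1(a), the unnormalized density of $P_{\mathcal K}$ is bounded above and below by constant multiples of

$$p_0(\beta)=e^{-A^*(\beta)}\prod_{i\in\mathcal K_+}\{1+(x_i^\top\beta)_-\}^{-r}\prod_l(1+\|D_l\beta\|_1)^{-\nu_l}.$$

**Sufficiency.** Assume (7), and fix $S\subset\mathcal L$, possibly empty. If no $\beta$ has $x_i^\top\beta>0$ for all $i\in S$, then the event $\mathcal E_t$ defining $M_S(t)$ is empty for large $t$, and there is nothing to prove. Otherwise the cone

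$$Q=\{\beta:x_i^\top\beta\ge0,\ i\in S\}$$

has nonempty interior. Let $V=\{u:x_i^\top u=0,\ i\in S\}$, and define on $Q$

$$F(\beta)=p_0(\beta)\,e^{G_S(\beta)}\prod_{i\in S}(1+x_i^\top\beta)^r.$$

We first show that, for some $\varepsilon>0$ and all $T\ge0$,

$$\sup_{\beta_0}\int_{(\beta_0+V)\cap Q\cap\{|\beta|\ge T\}}F\ \lesssim\ (1+T)^{-\varepsilon}. \tag{S8}$$

The integral uses Lebesgue measure on $\beta_0+V$, or a unit mass if $V=\{0\}$.

For $v\in Q$, put $S(v)=S\cap\mathcal L(v)$. Indices with $x_i^\top v=0$ do not affect $G_S(v)$, so $G_S(v)=G_{S(v)}(v)$. By (7), $\Phi=A^*-G_S$ is nonnegative on $Q$. Apply Lemma S1 to $F$. Include among the $\psi_l$, with exponent zero, the absolute values of all linear forms in the sign pattern. Each such form then takes values of only one weak sign on the generators of a sector. We have

$$\kappa(v)=r|S(v)|-N(v).$$

Fix a sector. Let $m_0=0$ and

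$$m_j=\dim\{V\cap{\rm span}(v_1,\dots,v_j)\},\qquad J=\{j:m_j>m_{j-1}\}.$$

The last nonzero coordinate of any nonzero vector of $V$ has its index in $J$, and $|J|=\dim V$. Hence $(\tau_j)_{j\in J}$ is a coordinate system on every translate of $V$. Its Jacobian does not depend on the translate.

Let $j\le k$, and take a small $u\in V\cap{\rm span}(v_1,\dots,v_j)$. Then $u_j+u$ is a strictly positive combination of $v_1,\dots,v_j$, so it has the sign pattern of $u_j$. Since $\Phi$ vanishes at both points and $u\in V$,

$$A^*(u_j+u)=G_S(u_j+u)=G_S(u_j)=A^*(u_j).$$

It follows that $m_j\le d_{S(u_j)}(u_j)$. The equality case of (7) now gives $\kappa(u_j)+m_j\le-2\varepsilon$, for some $\varepsilon>0$ common to the finitely many sectors and indices.

Telescoping shows that

$$\prod_{j\le k}\rho_j^{m_j}=\prod_{j\in J,\,j\le k}(1+\tau_j),\qquad\prod_{j\le k}\rho_j=1+\max_{j\le k}\tau_j,$$

where an empty maximum is zero. The bound of Lemma S1 decays exponentially in the remaining coordinates. Therefore

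$$F(\beta)\lesssim(1+\max_j\tau_j)^{-2\varepsilon}\prod_{j\in J}(1+\tau_j)^{-1}\lesssim(1+|\beta|)^{-\varepsilon}\prod_{j\in J}(1+\tau_j)^{-1-\varepsilon/p}.$$

Integrating over $(\tau_j)_{j\in J}$ and summing over the sectors proves (S8).

For $S=\emptyset$ and $T=0$, (S8) says that $p_0$ is integrable. This case used only the conditions (7) with empty $S$.

Now let $S$ be nonempty and $\min t_i$ large. Choose $I\subset S$, with $(x_i)_{i\in I}$ linearly independent, to minimize $\sum_{i\in S\setminus I}t_i$. As the $t_i$ are positive, $I$ is maximal, so $V=\{u:x_i^\top u=0,\ i\in I\}$. On $\mathcal E_t$ we have $x_i^\top\beta=t_i+O(1)$ for $i\in S$. Consequently, on this event,

$$\beta\in Q,\qquad|\beta|\ge c\min_it_i,\qquad G_S(\beta)=\chi\sum_{i\in S\setminus I}t_i+O(1).$$

It follows that

$$M_S(t)\lesssim\Big(\prod_{i\in I}e^{\chi t_i}\Big)\int_{\mathcal E_t}F(\beta)\,d\beta.$$

Integrate first along the translates of $V$, using (S8). The remaining coordinates $(x_i^\top\beta)_{i\in I}$ lie in a box of volume $\prod_{i\in I}2e^{-\chi t_i}$. Thus $M_S(t)\lesssim(\min_it_i)^{-\varepsilon}\to0$, and Theorem 1 proves robustness.

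**Necessity.** Let $(v,S)$ violate (7). The function $A^*$ is linear on the vectors with a given sign pattern. The set (6) is therefore a relatively open neighborhood of $v$ in an affine space $v+U$, where $\dim U=d_S(v)$ and $x_i\in U^\perp$ for $i\in S$. Choose $0<\delta<|v|/2$ so that (6) contains $v+u$ for all $u\in U$ with $|u|\le\delta$.

For large $\tau$, put $t_i=o_i+\tau x_i^\top v$ for $i\in S$. Let $\mathcal T_\tau$ consist of the points $\tau v+u+u'$ with

$$u\in U,\quad|u|\le\delta\tau,\qquad u'\in U^\perp,\quad|u'|\le1,\quad|x_i^\top u'|\le e^{-\chi t_i}\ (i\in S).$$

The point $\tau v+u$ has the sign pattern of $v$, and $A^*(\tau v+u)=\tau A^*(v)$. Since $\log p_0$ is Lipschitz, $p_0\gtrsim e^{-\tau A^*(v)}\tau^{-N(v)}$ on $\mathcal T_\tau$. Apply Lemma S2 in $U^\perp$, with $w_i=x_i$ and $c_i=\chi x_i^\top v$, to obtain

$$\Big(\prod_{i\in S}t_i^re^{\chi t_i}\Big)\int_{\mathcal T_\tau}p_0\ \gtrsim\ e^{\tau\{G_S(v)-A^*(v)\}}\,\tau^{r|S|+d_S(v)-N(v)}. \tag{S9}$$

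Because (7) fails, the right side stays bounded away from zero as $\tau\to\infty$.

If $S=\emptyset$, the sets $\mathcal T_\tau$ escape to infinity while their $p_0$-mass stays bounded below. Hence $P_{\mathcal K}$ is improper. If $S\ne\emptyset$ and $P_{\mathcal K}$ is proper, then $\mathcal T_\tau\subset\mathcal E_t$, so $M_S(t)\not\to0$. In either case robustness fails. When $P_{\mathcal K}$ is proper and $A^*(v)<G_S(v)$, (S9) gives $M_S(t)\to\infty$, and Theorem 1 gives collapse. ∎

**Proof of Corollary 2.** The joint prior density of $(\beta,\xi)$ is at most $Ce^{-\|\xi\|_1}$. By the comparison principle, it suffices to verify (7) for this prior, with covariates $(x_i,g_i)$.

Since $\chi=0$, only directions $v\ne0$ with $A^*(v)=0$ matter. Such a direction has zero $\xi$-component and satisfies $\mathcal L(v)\subset\mathcal L^\circ$. Let $m\le p-1$ be the number of $i\in\mathcal K_+$ whose covariate is orthogonal to $v$. Any vector with the same sign pattern has zero $\xi$-component and satisfies these $m$ independent equations. Hence $d_S(v)\le p-m$. For every $S\subset\mathcal L(v)$, since $r>1$,

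$$N(v)=r(|\mathcal K_+|-m)\ge r|\mathcal L^\circ|+r(p-m)>r|S|+d_S(v).$$

This is (7). ∎
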